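# Optimal Coresets for Sine Wave Fitting, and Sparsifiers on Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset for a set $P\subseteq[N]$ of $n$ integers is a weighted subset that approximates $\sum_{p\in P}\sin^2(\frac{2\pi}{N}pc)$ within a factor $1\pm\varepsilon$ for every $c\in[N]$. Maalouf, Tukan, Price, Kane and Feldman (2022) constructed coresets of size $O(\varepsilon^{-2}\log^5N\log\log N)$. A recent theorem of Basu, Kothari, Meka and Tudose on abelian Cayley graphs lowers this to $O(\varepsilon^{-2}\log N)$. We prove that every weighted input has a coreset of size
$$O\big(\varepsilon^{-2}\min\{\dim(P),\ \log(2+\varepsilon^2N)\}\big),$$
where $\dim(P)\le\log_2N$ is the additive dimension of the input. A matching lower bound determines the worst-case size, up to an absolute constant, for all $n$, $N$ and $\varepsilon\le 1/2$. The main argument does not use commutativity. It shows that every weighted Cayley graph of *every* finite group $G$ has a spectral sparsifier with $O(\varepsilon^{-2}\log|G|)$ generators, where the previous bound was $O(\varepsilon^{-2}\log^4|G|)$.

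## 1 INTRODUCTION AND MOTIVATION

**Sine fitting** asks for a wave whose roots lie close to a given set of measurements. Given $P\subseteq[N]=\{1,\dots,N\}$, a feasible set $C\subseteq[N]$ and a regularizer $\lambda\ge0$, the task is to solve
$$\min_{c\in C}\ \sum_{p\in P}\sin^2\Big(\frac{2\pi}{N}pc\Big)+\lambda(c).\tag{1}$$
Maalouf et al. (2022) proposed this objective for detecting anomalies in sensor streams and for choosing a grid on which to discretize data. Both applications call for storing only a small part of $P$.

**Cayley graph sparsification.** As $c$ varies, the sum in (1) runs through the Laplacian eigenvalues of a Cayley graph of $\mathbb Z_N$, up to scaling. Compressing $P$ therefore amounts to approximating this graph by one with few generators. The same question can be asked for any finite group. For $\mathbb F_2^k$ it is the code sparsification problem of Khanna et al. (2024).

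### 1.1 Coresets

A coreset preserves the cost of every query. Hence one coreset serves all choices of $C$ and $\lambda$ in (1).

**Sensitivity sampling.** The main theorem of Maalouf et al. (2022) gives, with probability $1-\delta$, a coreset of size
$$O\Big(\frac{\log^4N}{\varepsilon^2}\Big(\log(nN)\log\log N+\log\frac1\delta\Big)\Big).$$
Also by importance sampling, Hsieh et al. (2026) and Basu et al. (2026a) obtained sparsifiers with $O(\varepsilon^{-2}\log^4|G|)$ generators on any finite group. To our knowledge, this is the best previous bound for general groups.

**Partial coloring.** Reis and Rothvoss (2020, 2026) build sparsifiers in rounds, each of which deletes a constant fraction of the terms. Basu et al. (2026b) combined the volume method of the 2026 paper with a symmetry of characters, and obtained $O(\varepsilon^{-2}\log|G|)$ generators for *abelian* groups. This gives $O(\varepsilon^{-2}\log N)$ for sine fitting, the best previous bound that we know of.

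**Lower bounds.** For every abelian group, $c(\varepsilon)\log|G|$ generators are sometimes necessary, for some $c(\varepsilon)>0$ (Basu et al., 2026b, Theorem 1.7). This settles the case of fixed $\varepsilon$, but not the dependence on $\varepsilon$.

### 1.2 Our Contribution

We go beyond the bound of Basu et al. (2026b) in the following ways.

(i) For sine fitting (Theorem 5):

- (a) The factor $\log N$ can be replaced by the additive dimension $\dim(P)$. This is never larger than $\log_2N$, and it can be arbitrarily smaller. For constant $\varepsilon\le1/2$, the hardest subset of *any* input $P$ needs exactly $\Theta(\dim(P))$ points.
- (b) The worst-case coreset size for at most $n\le N$ points is $\Theta(\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2N)\})$. The upper bound is a gain when $\varepsilon$ is close to $N^{-1/2}$. For instance, at $\varepsilon^2=(\log N)/N$ the earlier bounds are trivial, while ours is $O(N\log\log N/\log N)$. For $\varepsilon\ge N^{-0.49}$, our lower bound shows that $\varepsilon^{-2}\log N$ cannot be improved in the worst case.

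(ii) For every finite group and arbitrary weights, $O(\varepsilon^{-2}\log|G|)$ generators suffice (Theorem 6).

## 2 PRELIMINARIES

This section translates sine fitting into the language of Laplacians and lists the known results that we use.

**Notations.** Logarithms are natural unless a base is shown, and all implied constants are absolute. Weights are nonnegative, and the *size* of a weight function is the size of its support. Products of vectors or functions are pointwise. We write $A\preceq B$ if $B-A$ is positive semidefinite (PSD). The letter $\sigma$ denotes a vector of independent uniform signs, and $\mathbf e(y)=e^{2\pi iy}$. We often use $\sum_{i\le k}\binom mi\le(em/k)^k$ for real $0<k\le m$.

**Definition 1 (Coreset).** For weights $w$ on $P\subseteq[N]$, let $\mathrm{cost}(w,c)=\sum_{p\in P}w_p\sin^2(\frac{2\pi}{N}pc)$. An *$\varepsilon$-coreset* of $(P,w)$ is a weight function $v$ on $P$ such that
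$$|\mathrm{cost}(v,c)-\mathrm{cost}(w,c)|\le\varepsilon\,\mathrm{cost}(w,c)\quad\text{for every }c\in[N].$$
If $w$ is not mentioned, all weights equal $1$.

**Definition 2 (Additive dimension).** A finite subset of an abelian group is *dissociated* if its subsets have pairwise distinct sums. For $P\subseteq[N]$, let $\dim(P)$ be the largest size of a dissociated subset of $\{2p\bmod N:p\in P\}\subseteq\mathbb Z_N$.

Counting subset sums gives $\dim(P)\le\log_2N$. If $P$ lies in a progression $\{a,2a,\dots,\ell a\}$ modulo $N$, the same count gives $\dim(P)=O(\log(2\ell))$, however large $N$ is.

Let $G$ be a finite group. For $s\in G$, let $R_s$ be the $G\times G$ permutation matrix whose $(a,b)$ entry is $1$ exactly when $b=as$. Thus $R_sR_{s'}=R_{ss'}$. Put
$$L_s=I-\tfrac12(R_s+R_s^{\top}),\qquad L(w)=\sum_sw_sL_s,\qquad L_T=\sum_{s\in T}L_s,$$
and note that $0\preceq L_s\preceq2I$.

**Definition 3 (Sparsifier).** An *$\varepsilon$-sparsifier* of weights $w$ on $G$ is a weight function $v$, supported within the support of $w$, with $(1-\varepsilon)L(w)\preceq L(v)\preceq(1+\varepsilon)L(w)$.

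Since $L_s=L_{s^{-1}}$, a sparsifier of inversion-symmetric weights can be made symmetric by at most doubling its size. For $G=\mathbb Z_N$, the characters diagonalize every $L(w)$, with eigenvalues
$$\lambda_c(w)=\sum_sw_s\Big(1-\cos\frac{2\pi sc}{N}\Big),\qquad c\in[N].\tag{2}$$
Move the weight of each $p\in P$ to $s=2p\bmod N$, adding weights that collide. Then $\lambda_c$ is twice the cost of $c$. A sparsifier therefore gives a coreset of the same size, by assigning the weight of each $s$ to one of its preimages in $P$.

**Theorem 4 (Lovett and Meka, 2015; Theorem 4 of the arXiv version).** *Let $u_1,\dots,u_N\in\mathbb R^r$ and $\tau_1,\dots,\tau_N\ge0$ satisfy $\sum_ce^{-\tau_c^2/16}\le r/16$, and let $0<\delta<0.1$. There is $x\in[-1,1]^r$ such that $|\langle x,u_c\rangle|\le\tau_c\|u_c\|_2$ for all $c$, and $|x_i|\ge1-\delta$ for at least $r/2$ indices. It can be found with probability at least $0.1$ in time polynomial in $N$, $r$ and $1/\delta$.*

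We also use five classical facts. Matrices in (F1)–(F3) are real symmetric. A *density matrix* is a PSD matrix $\rho$ of trace $1$, and its entropy is $H(\rho)=-\operatorname{tr}(\rho\log\rho)$.

- **(F1) Gibbs variational principle** (see Carlen, 2010). For every density matrix $\rho$, $\log\operatorname{tr}e^X\ge\operatorname{tr}(\rho X)+H(\rho)$, with equality for $\rho=e^X/\operatorname{tr}e^X$.
- **(F2) Golden–Thompson inequality** (see Carlen, 2010). $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- **(F3) Schur's product theorem, and Schoenberg (1938).** The entrywise product $X\circ Y$ of PSD matrices is PSD. For points $z_a$ in Euclidean space and $t\ge0$, the matrix $(e^{-t\|z_a-z_b\|^2})_{a,b}$ is PSD.
- **(F4) Minimax** (Sion, 1958). Let $\mathcal X,\mathcal Y$ be nonempty finite-dimensional convex sets, with $\mathcal X$ compact. If $F$ is affine in each argument, then $\max_{\mathcal X}\inf_{\mathcal Y}F=\inf_{\mathcal Y}\max_{\mathcal X}F$.
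- **(F5) Bounded differences** (McDiarmid, 1989). If flipping any one of $m$ signs changes $V(\sigma)$ by at most $2$, then $\Pr[V\le\mathbb EV-u]\le e^{-u^2/(2m)}$ for $u\ge0$.

**Problem statement.** What is the smallest coreset size that can be guaranteed in terms of $n$, $N$ and $\varepsilon$? Which property of a particular input governs it?

## 3 CORESET FOR SINE FITTING

The next theorem answers both questions. Two technical claims in its proof are deferred to Appendix A.

**Theorem 5 (Main result: optimal coresets for sine fitting).** *Let $N\ge3$ and $\varepsilon\in(0,1)$.*

1. *Every $P\subseteq[N]$, with any weights, has an $\varepsilon$-coreset of size*
$$O\left(\frac{\min\{\dim(P),\ \log(2+\varepsilon^2N)\}}{\varepsilon^2}\right).$$
2. *Every $P\subseteq[N]$ has a subset whose $\frac12$-coresets all have size at least $\dim(P)/8$.*
3. *If $\varepsilon\le\frac12$ and $1\le n\le N$, there is $P\subseteq[N]$ with $|P|\le n$ whose $\varepsilon$-coresets all have size $\Omega(\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2N)\})$.*

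The proof of the upper bound also gives the following.

**Theorem 6 (Sparsifiers on every finite group).** *Let $w$ be weights on a finite group $G$, and let $\varepsilon\in(0,1)$. Then $w$ has an $\varepsilon$-sparsifier of size $O(\varepsilon^{-2}\log|G|)$. If $G$ is abelian, it has one of size $O(\varepsilon^{-2}d)$, where $d$ is the largest size of a dissociated subset of the support of $w$.*

Section 3.1 shows that the set of harmless changes to the weights is wide in a random direction. Section 3.2 deduces the upper bounds, and Section 3.3 proves the lower bounds.

### 3.1 Bound On The Width

Let $w$ have support $T\subseteq G$. Replacing $w$ by $(1+x)w$ causes relative error at most $\alpha$ exactly when $x$ lies in the closed, symmetric, convex set
$$Q(w,\alpha)=\{x\in\mathbb R^T:\ -\alpha L(w)\preceq L(xw)\preceq\alpha L(w)\}.$$
We measure the complexity of $T$ by a quantity that ignores the weights:
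$$h_T(t)=\log|G|-\log\operatorname{tr}e^{-tL_T},\qquad t>0.$$
The matrix $L_T$ has $0$ as an eigenvalue, and its ordered eigenvalues do not decrease when $T$ grows. Hence
$$0=h_\emptyset(t)\le h_U(t)\le h_T(t)\le\log|G|\qquad\text{for }U\subseteq T.\tag{3}$$

**Theorem 7.** *For $\theta>0$, let $V(\sigma)=\max\{\langle\sigma,x\rangle:x\in Q(w,10\theta)\cap[-1,1]^T\}$. Then*
$$\mathbb E\,V(\sigma)\ \ge\ |T|-\frac{4h_T(\theta^2)}{\theta^2}.$$

We will pass to the dual program, whose variables lie in the convex cone
$$\Psi=\{\psi:G\to[0,\infty)\ :\ \psi(s)=\operatorname{tr}(YL_s)\text{ for some }Y\succeq0\}.$$
This cone is unbounded. Exponentiation maps it into a bounded family, which we control by entropy.

Call $\phi:G\to\mathbb R$ a *kernel* if the matrix $K_\phi=(\phi(a^{-1}b))_{a,b}$ is symmetric and PSD with unit diagonal. In that case $|\phi|\le1$, the matrix $\rho_\phi=K_\phi/|G|$ is a density matrix, and
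$$\operatorname{tr}(\rho_\phi L_s)=1-\phi(s).\tag{4}$$
Both parts of the next claim are known. The first goes back to Schoenberg (1938), and the second follows from a majorization theorem of Bapat and Sunder (1985). Appendix A.1 contains short proofs.

**Claim 8.** *(a) If $\psi\in\Psi$ and $t\ge0$, then $e^{-t\psi}$ is a kernel. (b) If $\phi$ and $\omega$ are kernels, then so is $\phi\omega$, and $H(\rho_{\phi\omega})\ge H(\rho_\omega)$.*

The following inequality bounds the loss caused by exponentiation.

**Claim 9.** *Let $\eta>0$ and $f(a)=(1-e^{-\eta a})/\eta$. For all $a,b\ge0$ and $\xi\in\{-1,1\}$,*
$$|\xi-a+b|+\tfrac\eta2(a+b)\ \ge\ 1-\xi f(a)+\xi f(b).$$

*Proof.* By exchanging $a$ and $b$, we may assume $\xi=1$. Put $u=a-b$ and $\kappa=\int_0^1e^{-\eta(b+ru)}dr$. Then $f(a)-f(b)=\kappa u$ and $0<\kappa\le1$. Since $1-e^{-y}\le y$, we also have $1-\kappa\le\frac\eta2(a+b)$. Therefore
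$$1-\kappa u=\kappa(1-u)+(1-\kappa)\le|1-u|+\tfrac\eta2(a+b).\qquad\square$$

The next lemma is the key step. In its application, $A$ consists of generators of comparable weight, and $B$ consists of all heavier generators. The bound is an *increment* of $h$, so nothing is lost when we sum over weight scales.

**Lemma 10.** *Let $A,B\subseteq G$ be disjoint, let $\theta>0$, and put $\Delta=h_{A\cup B}(\theta^2)-h_B(\theta^2)$. There is $A'\subseteq A$ with $|A\setminus A'|\le2\Delta/\theta^2$ such that, for any fixed reals $|\gamma_s|\le\theta/2$,*
$$\mathbb E\sup_{\phi\text{ a kernel}}\Big[\sum_{s\in A'}\sigma_s\gamma_s(1-\phi(s))-\theta^2\sum_{s\in A\cup B}(1-\phi(s))\Big]\le\Delta.$$

*Proof.* Put $t=\theta^2$, $Z=\operatorname{tr}e^{-tL_{A\cup B}}$ and $Z'=\operatorname{tr}e^{-tL_B}$, so that $\Delta=\log(Z'/Z)$. The density matrix $e^{-tL_{A\cup B}}/Z$ is a linear combination of the matrices $R_g$. Its $(a,b)$ entry thus depends only on $a^{-1}b$, and so it equals $\rho_\omega$ for a kernel $\omega$. By (4) and the equality case of (F1),
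$$H(\rho_\omega)=\log Z+t\sum_{s\in A\cup B}(1-\omega(s)).\tag{5}$$
Applying (F1) to $X=-tL_B$ and $\rho_\omega$, and using (5), gives $t\sum_{s\in A}(1-\omega(s))\le\Delta$. Hence $A'=\{s\in A:\omega(s)\ge\frac12\}$ omits at most $2\Delta/t$ elements of $A$.

Let $\beta_s=\gamma_s/\omega(s)$ on $A'$ and $\beta_s=0$ on $A\setminus A'$. Then $\beta_s^2\le t$. Define
$$X_\sigma=-tL_B+\sum_{s\in A}(\sigma_s\beta_s-t)L_s.$$
For $y\in[0,2]$ we have $\cosh(\beta_sy)\le e^{\beta_s^2y^2/2}\le e^{ty}$. So (F2) gives, for any fixed symmetric $Y$,
$$\mathbb E_{\sigma_s}\operatorname{tr}e^{Y+(\sigma_s\beta_s-t)L_s}\le\operatorname{tr}\big(e^Y\cosh(\beta_sL_s)e^{-tL_s}\big)\le\operatorname{tr}e^Y.$$
Removing the elements of $A$ one at a time, as in Ahlswede and Winter (2002), yields $\mathbb E\operatorname{tr}e^{X_\sigma}\le Z'$. By Jensen's inequality,
$$\mathbb E\log\operatorname{tr}e^{X_\sigma}\le\log Z'.\tag{6}$$

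For every $\sigma$ and every kernel $\phi$,
$$\begin{aligned}
\log\operatorname{tr}e^{X_\sigma}
&\ge H(\rho_\omega)+\sum_{s\in A}\sigma_s\beta_s(1-\phi(s)\omega(s))-t\sum_{s\in A\cup B}(1-\phi(s)\omega(s))\\
&=\log Z+\sum_{s\in A}\sigma_s\beta_s(1-\omega(s))+\sum_{s\in A'}\sigma_s\gamma_s(1-\phi(s))-t\sum_{s\in A\cup B}\omega(s)(1-\phi(s)),
\end{aligned}$$
where the inequality is (F1) for $\rho_{\phi\omega}$, combined with (4) and Claim 8(b), and the equality uses (5) and $1-\phi\omega=(1-\omega)+\omega(1-\phi)$.

In the last sum, $\omega(s)(1-\phi(s))\le1-\phi(s)$. The first sum on the last line does not depend on $\phi$ and has mean zero. Taking the supremum over $\phi$, then the expectation, and applying (6) proves the lemma. $\square$

*Proof of Theorem 7.* For $j\in\mathbb Z$, let $T_j=\{s:2^j\le w_s<2^{j+1}\}$. For each nonempty $T_j$, apply Lemma 10 with $A=T_j$ and $B=\bigcup_{i>j}T_i$, obtaining a set $T_j'$ and a number $\Delta_j$. The $\Delta_j$ telescope to $h:=h_T(\theta^2)$. Thus $T'=\bigcup_jT_j'$ satisfies
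$$|T'|\ge|T|-2h/\theta^2.\tag{7}$$
For $s\in T_j$, define
$$\eta_s=\frac{4\theta2^j}{w_s}\in(2\theta,4\theta],\qquad\gamma_s=\frac{\theta^2}{\eta_s}\le\frac\theta2,\qquad f_s(a)=\frac{1-e^{-\eta_sa}}{\eta_s}.$$

Let $\psi\in\Psi$. By Claim 8(a), $\phi_j=\exp(-4\theta2^j\psi)$ is a kernel. For $s\in T_j$ we have $\gamma_s(1-\phi_j(s))=\theta^2f_s(w_s\psi(s))$. Moreover,
$$\sum_j\ \sum_{s:\,w_s\ge2^j}(1-\phi_j(s))\le\sum_{s\in T}4\theta\psi(s)\sum_{j:\,2^j\le w_s}2^j\le8\theta\sum_{s\in T}w_s\psi(s).$$
Now set
$$D(\sigma)=\sup_{\psi\in\Psi}\Big[\sum_{s\in T'}\sigma_sf_s(w_s\psi(s))-8\theta\sum_{s\in T}w_s\psi(s)\Big].$$
By the two preceding observations, $\theta^2D(\sigma)$ is at most the sum over $j$ of the suprema in Lemma 10. Therefore
$$\mathbb ED(\sigma)\le h/\theta^2.\tag{8}$$

It remains to dualize. For $\psi,\psi'\in\Psi$, write $a_s=w_s\psi(s)$ and $b_s=w_s\psi'(s)$, and consider
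$$F(x;\psi,\psi')=\langle\sigma,x\rangle+\sum_{s\in T}(10\theta-x_s)a_s+\sum_{s\in T}(10\theta+x_s)b_s.$$
A symmetric matrix $X$ is PSD exactly when $\operatorname{tr}(YX)\ge0$ for all $Y\succeq0$. So the infimum of $F$ over $\Psi\times\Psi$ is $\langle\sigma,x\rangle$ if $x\in Q(w,10\theta)$, and is $-\infty$ otherwise. By (F4) with $\mathcal X=[-1,1]^T$,
$$V(\sigma)=\inf_{\psi,\psi'}\sum_{s\in T}\Big(|\sigma_s-a_s+b_s|+10\theta(a_s+b_s)\Big).$$
Apply Claim 9 to each $s\in T'$, using $\eta_s/2\le2\theta$. The last sum is then at least
$$\sum_{s\in T'}\big(1-\sigma_sf_s(a_s)+\sigma_sf_s(b_s)\big)+8\theta\sum_{s\in T}(a_s+b_s)\ \ge\ |T'|-D(\sigma)-D(-\sigma).$$
Taking expectations and using (7) and (8) completes the proof. $\square$

### 3.2 Bound On The Coreset Size

An *$\alpha$-reduction* of weights of size $m$ is an $\alpha$-sparsifier of size at most $39m/40$. Reductions can be iterated as in Reis and Rothvoss (2020).

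**Claim 11.** *Let $K>0$, $\varepsilon\in(0,1)$ and $m_0=160^2K/\varepsilon^2$. Suppose that every weight function of size $m>m_0$ that is supported within the support of $w$ has a $\sqrt{K/m}$-reduction. Then $w$ has an $\varepsilon$-sparsifier of size at most $m_0$.*

*Proof.* Reduce until the size is at most $m_0$. Number the rounds $i=0,1,\dots$ backwards from the last one. Round $i$ starts with size more than $m_0(40/39)^i$, so its error satisfies $\alpha_i\le\frac{\varepsilon}{160}(39/40)^{i/2}$. Hence $\sum_i\alpha_i\le\varepsilon/2$. It follows that $\prod_i(1-\alpha_i)\ge1-\varepsilon$ and $\prod_i(1+\alpha_i)\le e^{\varepsilon/2}\le1+\varepsilon$. $\square$

We obtain a reduction by maximizing a random linear function. This rounding method is due to Eldan and Singh (2018), and the union bound over sets of tight coordinates follows Rothvoss (2017).

**Lemma 12.** *Let $w$ have support $T$ of size $m\ge1$. If $k>0$ and $h_T(k/m)\le k/32$, then $w$ has an $80\sqrt{k/m}$-reduction.*

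*Proof.* Put $\theta=\sqrt{k/m}$. For $U\subseteq T$, let $V_U(\sigma)$ be the maximum in Theorem 7 for the restriction of $w$ to $U$. If $|U|\ge0.95m$, then Theorem 7 and (3) give
$$\mathbb EV_U\ge|U|-m/8\ge0.825m.$$
By (F5), $\Pr[V_U\le m/8]\le e^{-0.245m}$. There are at most $(20e)^{m/20}\le e^{0.2m}$ such sets $U$. So, with probability at least $1-e^{-0.045m}>0$, all of them satisfy $V_U(\sigma)>m/8$. Fix such a $\sigma$.

Let $x$ maximize $\langle\sigma,x\rangle$ over $Q(w,80\theta)\cap[-1,1]^T$, and put $U=\{s:|x_s|<1\}$. Suppose that $|U|\ge0.95m$. Let $y$ attain $V_U(\sigma)$, and extend it by zeros to $T$. Since $L(w|_U)\preceq L(w)$, we have $8y\in Q(w,80\theta)$. For small $\tau>0$, the point $(1-\tau)x+8\tau y$ lies in $Q(w,80\theta)$ by convexity. It also lies in the cube, because $y$ vanishes wherever $|x_s|=1$. But $\langle\sigma,8y\rangle>m\ge\langle\sigma,x\rangle$, which contradicts the choice of $x$.

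Thus more than $m/20$ coordinates of $x$ equal $\pm1$. After replacing $x$ by $-x$ if necessary, more than $m/40$ of them equal $-1$. Then $(1+x)w$ is the required reduction. $\square$

For abelian groups, the additive dimension controls $h_T$. The count of subset sums in the next proof is of the kind used by Bedert (2023).

**Lemma 13.** *Let $G$ be abelian, and let $T\subseteq G$ have size $m\ge1$. Suppose that every dissociated subset of $T$ has size at most $d$, for an integer $d\ge1$. For $k=600d$, we have $h_T(k/m)\le17d\le k/32$.*

*Proof.* Put $r=2k$. Choose $s_1,\dots,s_r\in T$ and bits $\xi_i,\xi_i'\in\{0,1\}$ uniformly and independently. Then $\mathbb ER_{(\xi_i-\xi_i')s_i}=I-L_T/(2m)$. Since $e^{-ky}\ge(1-y/2)^r$ for $y\in[0,2]$,
$$e^{-h_T(k/m)}\ge\frac1{|G|}\operatorname{tr}\Big[\Big(I-\frac{L_T}{2m}\Big)^r\Big]=\Pr\Big[\sum_i\xi_is_i=\sum_i\xi_i's_i\Big].$$
Condition on $s_1,\dots,s_r$. By Cauchy–Schwarz, the conditional probability is at least $1/|\Sigma|$, where $\Sigma$ is the set of subset sums of this sequence.

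Order $\mathbb Z^r$ first by coordinate sum and then lexicographically. This order is translation invariant. For $g\in\Sigma$, let $\nu$ be the least vector in $\mathbb Z_{\ge0}^r$ with $\sum_i\nu_is_i=g$. Then $\sum_i\nu_i\le r$. Suppose that two distinct subsets $J,J'$ of its support satisfy $\sum_{i\in J}s_i=\sum_{i\in J'}s_i$. One of the two nonnegative vectors $\nu\pm(\mathbf 1_J-\mathbf 1_{J'})$ would then be a smaller representation of $g$. So the $s_i$ with $\nu_i>0$ are distinct and form a dissociated set, and there are at most $d$ of them. Counting the possible vectors $\nu$ gives
$$|\Sigma|\le\binom rd\binom{r+d}d\le(1201e)^{2d}\le e^{17d}.\qquad\square$$

*Proof of Theorem 6.* If the support contains no element other than the identity, then $L(w)=0$ and we take $v=0$. Otherwise, by (3), Lemma 12 applies with $k=32\log|G|$ in every round. If $G$ is abelian, it also applies with $k=600d$, by Lemma 13. In both cases, use Claim 11 with $K=6400k$. $\square$

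The term $\log(2+\varepsilon^2N)$ needs a better reduction for dense subsets of $\mathbb Z_N$. There, almost all queries have large cost, and the few others can be preserved exactly. The saving inside the logarithm is the same as in Spencer (1985).

**Lemma 14.** *Weights $w$ on $\mathbb Z_N$ of size $m\ge28\sqrt N$ have a $33\sqrt{\log(96N/m)/m}$-reduction.*

*Proof.* Let $B$ consist of the $\lceil m/2\rceil$ heaviest elements, and let $A$ be the rest of the support, so that $|A|\ge m/3$. Let $\mu$ be the smallest weight in $B$. Call $c\in[N]$ *exceptional* if $|\sum_{s\in B}\mathbf e(sc/N)|>|B|/2$. By Parseval's identity, at most $4N/|B|\le8N/m\le m/96$ queries are exceptional. By (2), every other query satisfies $\lambda_c(w)\ge\mu|B|/2\ge\mu m/4$.

Let $u_c=\big(w_s(1-\cos\frac{2\pi sc}N)\big)_{s\in A}$, so that $\|u_c\|_2\le2\mu\sqrt m$. Set $\tau_c=0$ for exceptional $c$, and $\tau_c=4\sqrt{\log(96N/m)}$ otherwise. Then
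$$\sum_ce^{-\tau_c^2/16}\le\frac m{96}+\frac m{96}\le\frac{|A|}{16}.$$
Theorem 4, with $\delta=1/m$, gives $x\in[-1,1]^A$ such that
$$|\langle x,u_c\rangle|\le32\sqrt{\log(96N/m)/m}\ \lambda_c(w)\quad\text{for all }c.$$
Round each coordinate with $|x_s|\ge1-1/m$ to its sign. The entries of $u_c$ are nonnegative and sum to at most $\lambda_c(w)$, so this adds at most $\lambda_c(w)/m$ to the error. After a possible change of sign of $x$, at least $|A|/4\ge m/12$ coordinates equal $-1$. Extend $x$ by zeros on $B$ and take $(1+x)w$. $\square$

*Proof of Theorem 5(1).* Pass to $\mathbb Z_N$ as described after (2). Theorem 6 gives the bound $O(\varepsilon^{-2}\dim(P))$.

For the other bound, put $\Lambda=\log(2+\varepsilon^2N)$. We verify the hypothesis of Claim 11 with $K=640^2\Lambda$. If $m>m_0$, then $m\ge96/\varepsilon^2$, and so $\log(96N/m)\le\Lambda$.

**Case (i): $m\ge28\sqrt N$.** Lemma 14 supplies the reduction.

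**Case (ii): $m<28\sqrt N$.** Here $96N/m\ge\sqrt N$, so $\log N\le2\Lambda$. By (3), Lemma 12 applies with $k=64\Lambda$, and gives a $640\sqrt{\Lambda/m}$-reduction. $\square$

### 3.3 Matching Lower Bounds

Both lower bounds use Riesz products, a classical tool for lacunary series (Zygmund, 1959). We begin with dissociated sets.

**Lemma 15.** *If $P\subseteq[N]$ and $\dim(P)=|P|=d$, then every $\frac12$-coreset of $P$ has size at least $d/8$.*

*Proof.* Identify $P$ with the dissociated set $T=\{2p\bmod N:p\in P\}$. Let $v$ be a $\frac12$-coreset with support $S\subseteq T$, and let $c$ be uniform in $[N]$. No nonempty signed sum of distinct elements of $T$ vanishes. So for every nonempty $J\subseteq T$, the product $\prod_{s\in J}\cos(2\pi sc/N)$ has mean zero. By convexity, $e^y\le\cosh1+y\sinh1$ on $[-1,1]$. Therefore
$$\mathbb Ee^{-2\lambda_c(v)}\le\mathbb Ee^{-\lambda_c(\mathbf 1_T)}\le(e^{-1}\cosh1)^d\le e^{-0.56d}.$$
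Averaging the upper coreset inequality over $c$ gives $\sum_sv_s\le1.5d$.

Partition the torus $(\mathbb R/\mathbb Z)^S$ into $20^{|S|}$ cubes of side $1/20$. One cube contains $(sc/N)_{s\in S}$ for at least $N/20^{|S|}$ values of $c$. Subtracting one of these values from each of them gives equally many queries $c$ for which every $sc/N$, $s\in S$, is within $1/20$ of an integer. For these queries, $2\lambda_c(v)\le3d(1-\cos\frac\pi{10})\le0.15d$. Hence $20^{-|S|}e^{-0.15d}\le e^{-0.56d}$, which gives $|S|\ge d/8$. $\square$

To capture the dependence on $\varepsilon$, we replace each point of a lacunary set by an interval. For integers $\ell,M\ge1$ with $5M10^\ell\le N$, let
$$n_a=10^aM,\qquad W=\{n_a+b:\ a\in[\ell],\ 0\le b<M\},\qquad m=|W|=\ell M.$$

**Lemma 16.** *If $M\le(2400\varepsilon)^{-2}$, then some $P\subseteq W$ has no $\varepsilon$-coreset of size at most $m/100$.*

We show that there are too few small coresets to serve all subsets of $W$. Andoni et al. (2016) used an encoding argument in this spirit for graph cuts. The analytic input is the following claim, proved in Appendix A.2.

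**Claim 17.** *There is a real-linear map $\mathcal F:\mathbb R^W\to\mathbb C^{2m}$ such that, for every $x\in\mathbb R^W$,*
$$\tfrac12\|x\|_2\le\|\mathcal Fx\|_2\le\|x\|_2\qquad\text{and}\qquad\|\mathcal Fx\|_1\le12\sqrt M\,\max_{c\in[N]}\Big|\sum_{p\in W}x_p\sin^2\Big(\frac{2\pi}Npc\Big)\Big|.$$

*Proof of Lemma 16.* Suppose that every $P\subseteq W$ has an $\varepsilon$-coreset $v$ whose support $S$ has size at most $m/100$. Every cost of $P$ is at most $m$. By Claim 17, $z=\mathcal F(\mathbf 1_P-v)$ satisfies
$$\|z\|_1\le12\sqrt M\,\varepsilon m\le m/200.$$
So $J=\{i:|z_i|>\frac12\}$ has size at most $m/100$, and $\sum_{i\notin J}|z_i|^2\le m/400$. Thus $\mathcal F\mathbf 1_P$ is within Euclidean distance $\sqrt m/20$ of the subspace $E_{S,J}=\mathcal F(\mathbb R^S)+\mathbb C^J$, whose real dimension is at most $3m/100$.

For each pair $(S,J)$, fix a $(\sqrt m/20)$-net of the ball of radius $\sqrt m$ in $E_{S,J}$. By the usual volume bound, $41^{3m/100}$ points suffice. The orthogonal projection of $\mathcal F\mathbf 1_P$ onto $E_{S,J}$ lies in this ball. So $\mathcal F\mathbf 1_P$ is within $\sqrt m/10$ of a net point.

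If $P$ and $P'$ share a net point, then $\|\mathbf 1_P-\mathbf 1_{P'}\|_2\le2\sqrt m/5$ by Claim 17. That is, $|P\triangle P'|\le4m/25$. Counting the choices of $S$, of $J$, of the net point, and finally of $P$, we obtain
$$2^m\le(100e)^{m/100}\,(200e)^{m/100}\,41^{3m/100}\,(25e/4)^{4m/25}\le e^{0.69m}.$$
This is false, since $\log2>0.69$. $\square$

*Proof of Theorem 5(2) and 5(3).* Part (2) follows from Lemma 15, applied to a subset that realizes $\dim(P)$.

For part (3), let $X=\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2N)\}$. If $N<50$, then $X<50$ and $P=\{1\}$ suffices, since its cost is not identically zero. Assume that $N\ge50$.

**Case (i): $\varepsilon>1/2400$.** Let $d=\min\{n,\lfloor\log_2N\rfloor-1\}=\Omega(X)$. The set $P=\{1,2,4,\dots,2^{d-1}\}$ has $\dim(P)=d$, so Lemma 15 applies.

**Case (ii): $\varepsilon\le1/2400$.** Apply Lemma 16 with
$$M=\min\big\{n,\ \lfloor N/50\rfloor,\ \lfloor(2400\varepsilon)^{-2}\rfloor\big\},\qquad\ell=\min\Big\{\lfloor n/M\rfloor,\ \Big\lfloor\log_{10}\frac N{5M}\Big\rfloor\Big\}.$$
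Both are positive integers, and $\ell M\le n$. If $M=n$, or $M=\lfloor N/50\rfloor$, or $\ell=\lfloor n/M\rfloor$, then $\ell M=\Omega(n)$. Otherwise $M=\Theta(\varepsilon^{-2})$. Since $N/M\ge\max\{50,\varepsilon^2N\}$, we then also have $\ell=\Omega(\log(2+\varepsilon^2N))$. In all cases, $\ell M=\Omega(X)$. $\square$

## 4 REMARKS AND EXTENSIONS

**Implementation.** The coreset of Theorem 5(1) is built in $O(\log n)$ rounds. Each round runs the algorithm of Theorem 4 or solves the program in Lemma 12. By (2), the latter is a linear program over the cube with the constraints
$$\Big|\sum_{s\in T}x_s\,\frac{w_s(1-\cos(2\pi sc/N))}{\lambda_c(w)}\Big|\le80\theta\qquad\text{for all }c\text{ with }\lambda_c(w)>0.$$
A round succeeds with constant probability, and it is repeated otherwise. The expected running time is therefore polynomial in $N$.

The linear program does not need exact coefficients. The proof of Lemma 12 finds many tight coordinates for any closed convex set that contains $Q(w,80\theta)$. So we may round the coefficients to within $\theta/m$ and use a right-hand side in $[81\theta,82\theta]$, which gives error at most $83\theta$. The value of $\dim(P)$ is not needed either. One can try $d=1,2,\dots,\lfloor\log_2N\rfloor$, checking the hypothesis of Lemma 12 in each round by means of (2).

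**Extension to high dimensional data and real frequencies.** The bound in terms of additive dimension does not involve the number of queries. We can therefore remove the query grid altogether.

**Corollary 18.** *Let $P\subset\mathbb Z^D$ be a finite set with weights $w$, let $d$ be the largest size of a dissociated subset of $P$, and let $\varepsilon\in(0,1)$. There are weights $v$ on $P$ of size $O(d/\varepsilon^2)$ such that, for every $c\in\mathbb R^D$,*
$$\Big|\sum_{p\in P}(v_p-w_p)\sin^2\langle p,c\rangle\Big|\le\varepsilon\sum_{p\in P}w_p\sin^2\langle p,c\rangle.$$

*Proof.* Discard $p=0$. For every large prime $q$, the map $p\mapsto2p\bmod q$ is injective and nonzero on $P$. A subset of $P$ whose image is dissociated is itself dissociated. Theorem 6 for $\mathbb Z_q^D$ thus gives weights $v^{(q)}$ of size $O(d/\varepsilon^2)$ that satisfy the inequality on the grid $\frac{2\pi}q\mathbb Z^D$. Averaging over a period of this grid gives $\sum_pv^{(q)}_p\le2\sum_pw_p$. Pass to a subsequence along which the support is fixed and the weights converge. The mesh of the grids tends to zero, so by continuity the limit satisfies the inequality for every $c$. $\square$

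## 5 CONCLUSION, NOVELTY, AND FUTURE WORK

**Conclusion.** For $\varepsilon\le1/2$, the worst-case coreset size for sine fitting is $\Theta(\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2N)\})$. Every input also has a coreset of size $O(\varepsilon^{-2}\dim(P))$. On every finite group, $O(\varepsilon^{-2}\log|G|)$ generators suffice, and by Theorem 5(3) cyclic groups need that many when $|G|^{-0.49}\le\varepsilon\le1/2$. The results are theoretical: the constants are large, and we report no experiments.

**Novelty.** The new ingredient is Theorem 7, which replaces the volume estimates of Reis and Rothvoss (2026) and Basu et al. (2026b). The latter paper uses invariance under multiplication by a character, which is specific to abelian groups. We use instead that multiplication by a kernel cannot decrease entropy, which holds in every group. Claim 9 then handles the upper and lower constraints together.

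**Future work.** Three questions remain:

1. Can the optimal size be reached in time close to $O(nN)$, the cost of computing all sensitivities directly?
2. What is the optimal size for the cost $|\sin|^z$ with $z>2$?
3. Which parameter plays the role of additive dimension in nonabelian groups?

## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Claim 8

(a) Let $\psi(s)=\operatorname{tr}(YL_s)$, and write $Y$ as the Gram matrix of vectors $(y_g)_{g\in G}$. Then $\psi(s)=\frac12\sum_g\|y_g-y_{gs}\|^2$. Substituting $ga$ for $g$ gives
$$\psi(a^{-1}b)=\tfrac12\sum_g\|y_{ga}-y_{gb}\|^2=\|z_a-z_b\|^2,\qquad\text{where }z_a=(y_{ga}/\sqrt2)_{g\in G}.$$
By (F3), the matrix $(e^{-t\psi(a^{-1}b)})_{a,b}$ is PSD. It is symmetric and has unit diagonal.

(b) Since $K_{\phi\omega}=K_\phi\circ K_\omega$, (F3) shows that $\phi\omega$ is a kernel. The linear map $\Phi(X)=K_\phi\circ X$ preserves positive semidefiniteness, the trace and the identity matrix, and it sends $\rho_\omega$ to $\rho_{\phi\omega}$. Take spectral decompositions $\rho_\omega=\sum_i\alpha_iu_iu_i^\top$ and $\rho_{\phi\omega}=\sum_j\mu_jv_jv_j^\top$ in orthonormal bases. Then
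$$\mu_j=\sum_iD_{ji}\alpha_i,\qquad\text{where }D_{ji}=v_j^\top\Phi(u_iu_i^\top)v_j.$$
The three properties of $\Phi$ make $(D_{ji})$ doubly stochastic. The function $g(y)=-y\log y$ is concave, so
$$H(\rho_{\phi\omega})=\sum_jg(\mu_j)\ge\sum_{j,i}D_{ji}\,g(\alpha_i)=H(\rho_\omega).\qquad\square$$

### A.2 Proof of Claim 17

For $a\in[\ell]$ and $0\le r<2M$, define
$$(\mathcal Fx)_{a,r}=\frac1{\sqrt{2M}}\sum_{b=0}^{M-1}\Big(1-\frac b{2M}\Big)x_{n_a+b}\ \mathbf e\Big(\frac{br}{2M}\Big).$$
The factors $1-b/(2M)$ lie in $[\frac12,1]$, so Parseval's identity gives the two $\ell_2$ bounds.

Let $E$ be the maximum in the claim, let $z=\mathcal Fx$, and put $f(y)=\sum_{p\in W}x_p\cos(2\pi py)$. For a trigonometric polynomial of degree less than $N/2$, the average over the points $y=2c/N$, $c\in[N]$, equals the integral over $[0,1]$. The degree of $f$ is less than $1.1n_\ell<N/2$, and
$$\sum_px_p\sin^2\Big(\frac{2\pi}Npc\Big)=\frac12\sum_px_p-\frac12f(2c/N).$$
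Averaging over $c$ gives $|\frac12\sum_px_p|\le E$. Hence
$$|f(2c/N)|\le4E\quad\text{for all }c\in[N].\tag{9}$$

We test $f$ against a Riesz product. The Fejér kernel $\Gamma(y)=\sum_{|b|<2M}(1-\frac{|b|}{2M})\mathbf e(by)$ is nonnegative, and $\frac1{2M}\sum_{r=0}^{2M-1}\Gamma(y-\frac r{2M})=1$. Choose unimodular numbers $\zeta_{a,r}$ with $\zeta_{a,r}\overline{z_{a,r}}=|z_{a,r}|$, and set
$$g_a(y)=\frac1{2M}\sum_{r=0}^{2M-1}\zeta_{a,r}\,\Gamma\Big(y-\frac r{2M}\Big),\qquad\Pi(y)=\prod_{a=1}^\ell\Big(1+\operatorname{Re}\big(\mathbf e(n_ay)g_a(y)\big)\Big).$$
Then $|g_a|\le1$, so $\Pi\ge0$. Each $g_a$ has degree less than $2M$.

Expand $\Pi$ by choosing from each factor one of $1$, $\frac12\mathbf e(n_ay)g_a(y)$, or the conjugate of the latter. Consider a term in which the largest index with a choice other than $1$ is $a$. Each of its frequencies differs from $n_a$, or from $-n_a$ if the conjugate was chosen, by less than
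$$\sum_{i<a}n_i+2Ma\le\frac{n_a}9+\frac{n_a}5<\frac{n_a}3.$$
So these frequencies have absolute value in $(\frac23n_a,\frac43n_a)$. These intervals are pairwise disjoint and do not contain $0$.

Suppose that the term also has a choice other than $1$ at a smaller index. By the same estimate, the smaller indices together contribute a frequency of absolute value more than $\frac23n_1>6M$. The frequencies of the term are then more than $4M$ away from $\pm n_a$. Consequently, only the term $\frac12\mathbf e(n_ay)g_a(y)$ contributes to the frequencies $n_a+b$ with $0\le b<M$. The Fourier coefficients of $\Pi$ therefore satisfy
$$\widehat\Pi(0)=1,\qquad\widehat\Pi(n_a+b)=\frac12\widehat{g_a}(b)=\frac1{4M}\Big(1-\frac b{2M}\Big)\sum_r\zeta_{a,r}\,\mathbf e\Big(-\frac{br}{2M}\Big).$$
It follows that
$$\int_0^1f\,\Pi=\sum_{p\in W}x_p\operatorname{Re}\widehat\Pi(p)=\frac1{2\sqrt{2M}}\operatorname{Re}\sum_{a,r}\zeta_{a,r}\overline{z_{a,r}}=\frac{\|z\|_1}{2\sqrt{2M}}.$$

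Both $\Pi$ and $f\Pi$ have degree less than $(1.1+\frac43)n_\ell<N/2$. So their integrals equal their averages over the points $2c/N$. By (9), $\Pi\ge0$ and $\widehat\Pi(0)=1$, the left-hand side above is at most $4E$. Hence $\|z\|_1\le8\sqrt{2M}\,E\le12\sqrt M\,E$. $\square$
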